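\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\renewcommand{\d}{\mathrm{d}}
\renewcommand{\div}{\mathrm{div}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathrm{D}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Res}{\mathcal{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sD}{\mathsf{D}}
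\newcommand{\sL}{\mathsf{L}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\tf}{t_{\mathrm{fix}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\dist}{\mathrm{dist}}

\title[Kimura's diffusion and the Moran process up to fixation]{Kimura's diffusion as a description of the multi-strategy Moran process up to fixation: The sharp selection exponent for regular games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We compare the Moran process with $N$ agents, $M$ strategies, and selection intensity $w \geq (\log N)/N$ with Kimura's diffusion, over the whole evolution up to fixation. Suppose that the game is regular, a hyperbolicity condition on the replicator flow. It holds for generic games with at most three strategies, and for generic symmetric and generic strictly stable games of any size. We prove that the diffusion gives every fixation probability, however small, with relative error $O(Nw^2\sqrt{\log (Nw)})$, once this quantity is small. Related estimates hold for the mean fixation time and for the time-averaged law of the proportions on every long time scale. An example shows that $Nw^2 \to 0$ is necessary. For an arbitrary nonnegative payoff matrix, the same results hold with $w(Nw)^{(M+1)/2}$ as the small parameter.
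\end{abstract}

\maketitle

\tableofcontents

\section{Introduction}

In a finite population without mutations, one strategy eventually takes over. Which one does, and after how long, are basic questions in population genetics and in evolutionary game theory~\cite{Now06}. Since Kimura~\cite{Kim62}, they have usually been answered by replacing the population with a diffusion process. We ask how strong selection can be before this replacement fails, when there are more than two strategies.

We consider $N$ agents, $M \geq 2$ strategies, and a payoff matrix $A = (a_{ij})$ with nonnegative entries. If $n_i$ agents play strategy $i$, the vector of proportions $\lambda = n/N$ lies in the simplex $\Delta \subset \R^M$. Given a selection intensity $w \in (0,1)$, the fitness of strategy $i$ and the mean fitness are
\[
f_i = 1 - w + w\, \frac{(An)_i - a_{ii}}{N-1}\,, \qquad \overline f = \sum_{i=1}^M \lambda_i f_i\,.
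\]
One step of the \emph{Moran process} is the transition
\begin{equation}\label{eq:Moran}
\lambda \longrightarrow \lambda + \frac{e_i - e_j}{N} \qquad \text{with probability } \frac{\lambda_i f_i}{\overline f}\, \lambda_j\,, \qquad i,j = 1,\dots,M\,.
\end{equation}

Morandotti and Orlando~\cite{MorOrl25} let each step last a time $\tau$ and take $N \sim \tau^{-\alpha}$, $w \sim \tau^\beta$, with $\alpha+\beta = 1$ and $1/2 < \alpha < 1$. They prove that, on bounded time intervals, the law of the proportions converges to a solution of $\partial_t \Lambda_t + \div(b\Lambda_t) = 0$. This is the Eulerian specification of the replicator dynamics $\dot\lambda = b(\lambda)$, where
\[
b_i(\lambda) = \lambda_i r_i(\lambda)\,, \qquad r_i(\lambda) = (A\lambda)_i - \lambda\cdot A\lambda\,.
\]
In intrinsic terms, each step lasts $w/N$, a convention that we keep throughout, and
\[
K := Nw \to +\infty\,.
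\]
The replicator dynamics never loses a strategy, so this limit does not describe fixation. To see fixation one retains the second-order term. This gives the \emph{Kimura diffusion} $X$, with generator
\begin{equation}\label{eq:L}
Lg = b\cdot \D g + \frac1K \sum_{i,j=1}^M (\lambda_i\delta_{ij} - \lambda_i\lambda_j)\,\partial_i\partial_j g\,.
\end{equation}
Its law solves the continuity equation with an additional degenerate viscosity of order $1/K$.

For fixed $K$, the convergence of the Moran process to $X$ is classical~\cite[Chapter~10]{EthKur86}. For $K \to \infty$ it is much less clear that the two processes have the same outcome. Fixation may take a time $e^{cK}$, so errors cannot be added up step by step. Fixation probabilities may be as small as $e^{-cK}$, so the relevant error is the relative one. For $M \geq 3$ there is in general neither an explicit formula nor a reversible measure.

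Our main result, Theorem~\ref{thm:main}, is the following. We call the game \emph{regular} if, on each face of $\Delta$, the chain recurrent set of the replicator flow consists of finitely many hyperbolic equilibria, hyperbolic periodic orbits, and boundary sets carrying an average Lyapunov function (Definition~\ref{def:regular}). Set
\begin{equation}\label{eq:eps}
\e = Nw^2\sqrt{\log K} \quad \text{for a regular game}\,, \qquad \e = w K^{(M+1)/2} \quad \text{for an arbitrary game}\,.
\end{equation}
If $K \geq \log N$ and $\e$ is small, then the probabilities $\varphi^N_i$ and $\varphi_i$ that strategy $i$ fixates, in the Moran process and in the diffusion, satisfy
\[
|\varphi_i^N(\lambda) - \varphi_i(\lambda)| \leq C\e\,\varphi_i(\lambda) \qquad \text{for every $i$ and every initial state } \lambda\,.
\]
This includes single mutants and exponentially unlikely outcomes. The mean fixation times agree up to a relative error $C\e$ and an additive constant. The laws of the proportions, averaged over any time scale larger than one, are within $C(\e + K^{-1/2})$ in the Wasserstein distance.

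Generic games with at most three strategies are regular, and so are generic symmetric and generic strictly stable games with any number of strategies (Proposition~\ref{prop:examples}). For regular games the exponent is sharp. Proposition~\ref{prop:sharp} gives such a game in which the diffusion predicts a fixation probability $1/2$, while the true one tends to $1/(1+e^{\ell/6})$ as $Nw^2 \to \ell$. The scale of~\cite{MorOrl25} therefore contains a second critical value. Kimura's equation describes all regular games up to fixation for $1/2 < \alpha < 2/3$, and it fails to do so for $\alpha \geq 2/3$. Without regularity, it is valid at least for $1/2 < \alpha < 1/2 + 1/(2M+4)$. The theorem also covers part of the regime $\alpha+\beta<1$, which is not treated in~\cite{MorOrl25} (Corollary~\ref{cor:scaling}).

The closest earlier results concern two strategies, where the process is a birth--death chain. In that case Mobilia and Assaf~\cite{MobAss10} found the condition $w \ll N^{-1/2}$ by a WKB analysis, and Chalub and Souza~\cite{ChaSou16} derived rigorous continuous approximations from the explicit formula for the fixation probability. The same range appears in~\cite{BoeGonPokWak21} for two-type Cannings models. The multi-strategy diffusion is derived in~\cite{TraClaHau06,ChaSou14}, and~\cite{AlmDurMorOrlSol26} extends the Eulerian approach to metric strategy spaces and Fleming--Viot limits on bounded time intervals. Error bounds for two types, without selection or with selection of order $1/N$, are given in~\cite{EthNor77,GacGuiPer19}. For three or more strategies, fixation probabilities have been bounded by coupling~\cite{FerNev18} and expanded around neutrality~\cite{BraWarMar26}. We know of no earlier relative error bound for frequency-dependent selection with $M \geq 3$ and $Nw$ growing like a power of $N$.

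Let us describe the proof. We mark each agent independently with a probability of order $w$. In Section~\ref{sec:discrete} we construct a Markov chain for the numbers of marked agents, which is intertwined with the Moran process up to an exponentially small error. Let $F$ solve a resolvent equation for this chain. Its binomial average solves the corresponding equation for the Moran process. Its Poisson average solves Kimura's equation up to a residual, which is $w$ times a local oscillation of $F$.

The main difficulty is to integrate this residual over exponentially long times. In Section~\ref{sec:comparison} we bound it by a weighted Dirichlet energy. The weight is the inverse distance of $F$ from its values at finitely many points that the diffusion approaches quickly. The time integral of this energy is then controlled by a concave function of $F$. In this way a long stay in a metastable state costs almost nothing, because $F$ is nearly constant there. No information on optimal escape paths is needed.

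Two older ideas lie behind this argument. Thinning and Poisson averaging are used in~\cite{GarCha77,AthSwa05}, and the reduction to $O(Nw)$ individuals is suggested by the ancestral selection graph~\cite{KroNeu97,PokPfa13}. For finite Markov chains, the relative effect of a perturbation is known to be governed by the number of states and not by the mixing time~\cite[Chapter~6]{FreWen12}, \cite{OCi93}. Proposition~\ref{prop:resolvent} is an estimate of this kind, with the number of states replaced by the number of the points just mentioned. We do not know whether the logarithm in~\eqref{eq:eps} can be removed, or whether the exponent $2/3$ is valid without regularity.

\section{Notation and basic definitions}

\subsubsection*{Standing assumptions}
The matrix $A$ is fixed and $\bar a := \max\{1, \max_{i,j} a_{ij}\}$. Constants $C$ depend only on $A$ and may change from line to line. We always assume that $N \geq 3$, that $K \geq \log N$, and that $w$ is smaller than a constant depending on $A$. This forces $N$ and $K$ to be large.

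\subsubsection*{The simplex}
We set $\Delta_N = \Delta \cap N^{-1}\mathbb{Z}^M$. For $\Sigma \subset \{1,\dots,M\}$, the closed face spanned by $e_i$, $i \in \Sigma$, is $\Delta_\Sigma$. The replicator flow is $\Psi_t$. The $1$-Wasserstein distance is $\W_1(\mu,\nu) = \sup \int \psi\,\d(\mu-\nu)$, the supremum being over $1$-Lipschitz functions $\psi$. We also use the Hellinger distance
\[
d_H(\lambda,\lambda') = \Big(\sum_i \big(\sqrt{\lambda_i} - \sqrt{\lambda_i'}\big)^2\Big)^{1/2},
\]
which identifies $\Delta$ with a part of the unit sphere of $\R^M$.

\subsubsection*{The Kimura diffusion}
The operator~\eqref{eq:L} generates a Feller diffusion $X$ on $\Delta$, see~\cite[Theorem~8.2.8]{EthKur86}. A coordinate that reaches zero stays there. For smooth $g$, the martingale $g(X_t) - \int_0^t Lg(X_s)\,\d s$ has bracket $2\int_0^t \Gamma(g)(X_s)\,\d s$, where
\[
\Gamma(g) = \frac1K\sum_{i,j} (\lambda_i\delta_{ij} - \lambda_i\lambda_j)\,\partial_i g\,\partial_j g \leq \frac1K \sum_i \lambda_i(\partial_i g)^2\,.
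\]
The resolvent $\Res_\gamma g(\lambda) = \E_\lambda\int_0^\infty e^{-\gamma t}g(X_t)\,\d t$ satisfies $\Res_\gamma(\gamma - L)g = g$ for smooth $g$.

\subsubsection*{Poisson averages}
For functions $G$ on $\N^M$ we write
\[
\sS_iG(m) = G(m+e_i)\,, \quad \sD_iG(m) = m_i\,G(m-e_i)\,, \quad \nabla_i = \sS_i - 1\,, \quad \nabla_{ij} = \nabla_i - \nabla_j\,.
\]
Let $\kappa > 0$, to be fixed in~\eqref{eq:B}. We denote by $UG(\lambda)$, or $U[G]$, the expectation of $G(m)$ when the $m_i$ are independent Poisson variables with means $y_i := \kappa\lambda_i$. We set
\[
z_i = m_i - y_i\,, \qquad \omega_i = m_i + y_i\,, \qquad \chi^2 = \sum_{i \,:\, y_i>0} \frac{z_i^2}{\omega_i}\,,
\]
and $|m|$, $|z|$ are $\ell^1$ norms. For $G$ of polynomial growth, $UG$ is smooth and
\begin{equation}\label{eq:Poisson}
\begin{gathered}
U\sD_iG = y_i\,UG\,, \qquad \partial_i UG = \kappa\,U\nabla_iG\,, \qquad y_i\,U[\nabla_iG] = U[z_iG]\,,\\
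y_iy_k\,U[\nabla_i\nabla_kG] = U[(z_iz_k - \delta_{ik}m_i)G]\,.
\end{gathered}
\end{equation}
We shall use the Poincar\'e inequality~\cite[Theorem~18.7]{LasPen18}
\begin{equation}\label{eq:Poincare}
U[G^2] - (UG)^2 \leq \sum_i y_i\,U[(\nabla_iG)^2]\,.
\end{equation}
The Poisson laws associated with $\lambda$ and $\lambda'$ have Hellinger affinity $e^{-\kappa d_H(\lambda,\lambda')^2/2}$. Hence the probabilities that they give to any event differ by at most $\sqrt\kappa\,d_H(\lambda,\lambda')$.

\section{The discrete stochastic process and its marked agents}\label{sec:discrete}

In this section we pass to continuous time, prove some rough bounds, and construct the chain of marked agents.

\subsubsection*{Continuous time}
Let $Y$ be the chain on $\Delta_N$ that performs the transition in~\eqref{eq:Moran} at rate $n_in_jf_i/K$. Counting the trivial transitions $i=j$, its total rate is $N\overline f/w$ and its jump chain is the Moran process. We write $L^N$ and $\Res^N_\gamma$ for its generator and resolvent. For both $X$ and $Y$, we denote by $\tf$ the hitting time of the set of vertices.

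\begin{lemma}\label{lem:rough}
There is $c_0 = c_0(A) \geq 1$ such that the following holds for $Z = X$ and for $Z = Y$, from every initial state.
\begin{enumerate}[label=(\roman*)]
\item If $\xi_t = \sum_{i\in\Sigma}Z_{t,i}$ for some $\Sigma$, and $1 \leq R \leq (1-\frac1{2M})K$, then the expected total time spent in $\{0 < K\xi_t \leq R\}$ is at most $e^{c_0R}$.
\item $\E[\tf] \leq e^{c_0K}$ and $\E[\tf^2] \leq 2e^{2c_0K}$.
\item If $\lambda_i \geq 1/N$, then $\varphi_i(\lambda) \geq e^{-c_0K}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $c = \bar a+2$. For $Y$, the integer $\ell = N\xi$ moves up and down at rates $\rho_+ \leq e^{cw}\rho_-$. Moreover $\rho_- \geq \ell/(4Mw)$ when $\ell \leq \ell_0 := \lfloor R/w\rfloor$. Define $g(0) = 0$ and
\[
g(\ell) - g(\ell-1) = 4Mw\sum_{k=\ell}^{\ell_0} \frac{e^{cw(k-\ell)}}{k}\,.
\]
Then $0 \leq g \leq 4MRe^{cR}$ and $L^Ng \leq -\one_{\{1\leq\ell\leq\ell_0\}}$, which gives (i) by Dynkin's formula.

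For $X$, the drift of $\xi$ is at most $c\,\xi(1-\xi)$ in absolute value. Take $g(0) = 0$ and $g'(\xi) = 2MK\int_\xi^{R/K}e^{cK(s-\xi)}s^{-1}\,\d s$ for $\xi \leq R/K$, with $g' = 0$ afterwards. Then $0 \leq g \leq 2MRe^{cR}$. On $\{0<K\xi<R\}$ we have $Lg \leq K^{-1}\xi(1-\xi)(g''+cKg') \leq -1$. It\^o's formula applies until $\xi$ vanishes, since $g'$ is locally Lipschitz on $(0,1]$, and gives (i).

Before $\tf$, the most frequent strategy $j$ satisfies $0 < 1-Z_{t,j} \leq 1-1/M$. Thus (i) gives the first bound in (ii), after enlarging $c_0$. The second follows from the Markov property.

Finally, $e^{cKX_{t,i}}$ is a submartingale, so $\varphi_i(\lambda) \geq (e^{cK\lambda_i}-1)e^{-cK}$. Since $1/N \geq e^{-K}$, this gives (iii).
\end{proof}

\subsubsection*{Marking}
From now on we fix
\begin{equation}\label{eq:B}
B = 200\max\{\bar a, c_0\}\,, \qquad p = Bw \leq \tfrac14\,, \qquad \kappa = Np = BK\,.
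\end{equation}
For $n \in \N^M$, let $\Theta G(n)$ be the expectation of $G(m)$ when the $m_i$ are independent and binomial with parameters $(n_i,p)$. For $\lambda \in \Delta_N$ we write $\Theta G(\lambda)$ for its value at $n = N\lambda$. With $\hat\sS_i := 1+p\nabla_i$, we have
\begin{equation}\label{eq:thinning}
\sS_i\Theta = \Theta\hat\sS_i\,, \qquad p\,\sD_i\Theta = \Theta\sD_i\,.
\end{equation}
Let $I = \{m \in \N^M : \kappa/2 \leq |m| \leq 2\kappa\}$. Chernoff's bounds give, on $\Delta$ and $\Delta_N$ respectively,
\begin{equation}\label{eq:tail}
U\big[(\kappa+|m|)^3\one_{I^c}\big] \leq Ce^{-\kappa/10}\,, \qquad \Theta\big[(\kappa+|m|)^3\one_{I^c}\big] \leq Ce^{-\kappa/10}\,.
\end{equation}

\subsubsection*{The marked chain}
The generators of resampling, births, deaths, and double deaths are
\begin{align*}
\sL_0 &= \sum_{i,j}\sD_i\sD_j\sS_i\nabla_{ij}\,, & \sL_+ &= \sum_i \sD_i\sS_i\nabla_i\,,\\
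\sL_- &= \sum_i\sD_i(1-\sS_i)\,, & \sL_{--} &= \sum_{i,k}\sD_i\sD_k(1-\sS_i\sS_k)\,.
\end{align*}
We also introduce $\sZ = \sum_l \sD_l\hat\sS_l - \kappa$ and
\[
\sV = \frac{1}{(N-1)\kappa}\sum_{i,j}a_{ij}\,\sD_i\sD_j\hat\sS_i\nabla_{ij} + \frac{N}{(N-1)\kappa^2}\sum_{i,j,k}a_{ik}\,\sD_i\sD_j\sD_k\hat\sS_i\hat\sS_k\nabla_{ij}\,.
\]
The operator $\sV$ represents selection, and some of its rates are negative. We repair this by adding terms that $\Theta$ annihilates:
\[
\widetilde\G = \frac{1-w}{K}\sL_0 + \sV - \frac1{2K}\sZ\sL_+ + \frac{6\bar a}{\kappa}\sZ\sL_-\,, \qquad \G = \one_I\,\widetilde\G\,.
\]
All these generators annihilate constants, and $|\widetilde\G G(m)| \leq C(\kappa+|m|)^3\|G\|_\infty$.

\begin{lemma}\label{lem:marked}
The operator $\G$ generates a Markov chain on $\N^M$ with total jump rate at most $C\kappa$. From $m \in I$, each of the jumps to $m\pm e_l$ has rate at least $m_l$. Moreover, for bounded $G$,
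\begin{equation}\label{eq:intertwining}
|L^N\Theta G - \Theta\G G| \leq Ce^{-\kappa/10}\|G\|_\infty \qquad \text{on } \Delta_N\,.
\end{equation}
\end{lemma}

\begin{proof}
For $i \neq j$ we have $(An)_i - a_{ii} = a_{ij} + \sum_k a_{ik}(n_k - \delta_{ik} - \delta_{jk})$. Therefore, in the variable $n$,
\[
L^N = \frac{1-w}{K}\sL_0 + \frac1{N(N-1)}\sum_{i,j}\Big(a_{ij}\sD_i\sD_j\sS_i + \sum_k a_{ik}\sD_i\sD_j\sD_k\sS_i\sS_k\Big)\nabla_{ij}\,.
\]
By~\eqref{eq:thinning} and the identity $\sum_{i,j}\sD_i\sD_j\nabla_{ij} = 0$, we get $\sL_0\Theta = \Theta\sL_0$ and $L^N\Theta = \Theta(\frac{1-w}{K}\sL_0+\sV)$. Also $\Theta\sZ = (p|n|-\kappa)\Theta$, which vanishes for $|n| = N$. Hence $L^N\Theta = \Theta\widetilde\G$ on $\Delta_N$, and~\eqref{eq:intertwining} follows from~\eqref{eq:tail}.

We now check the rates. We have $\sZ = (1-p)\sum_l\sD_l - (\kappa-p|m|)$ and
\[
\sum_l\sD_l\sL_+ = \sL_0 - (|m|-1)\sL_-\,, \qquad \sum_l\sD_l\sL_- = \sL_{--} - (|m|-1)\sL_-\,.
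\]
It follows that
\[
\widetilde\G = \sV + \frac{1-2w+p}{2K}\sL_0 + \frac{\kappa-p|m|}{2K}\sL_+ + \frac{6\bar a(1-p)}{\kappa}\sL_{--} + c_-(m)\sL_-\,,
\]
where
\[
c_-(m) = \frac{(1-p)(|m|-1)}{2K} - \frac{6\bar a}{\kappa}\big((1-p)(|m|-1)+\kappa-p|m|\big)\,.
\]
On $I$, the coefficients of $\sL_0$, $\sL_+$, $\sL_{--}$, $\sL_-$ are at least $0$, $B/4$, $4\bar a/\kappa$, $B/8-18\bar a$, respectively.

The negative off-diagonal rates of $\sV$ come from the term $-\sS_j$ in $\nabla_{ij} = \sS_i-\sS_j$, and they concern only single and double deaths. On $I$, those of double deaths are dominated by the rates of $(4\bar a/\kappa)\sL_{--}$. Those of single deaths are dominated by the rates of $(2+16p)\bar a\,\sL_-$. Since $B/8-24\bar a \geq 1$, all rates of $\G$ are nonnegative and the stated lower bounds hold. The upper bound on the total rate follows by inspection.
\end{proof}

The next lemma shows that $U$ almost intertwines the same chain with the Kimura diffusion. Typically $\omega_l$ has order $K$ and $\chi$ has order one, so the square root in the estimate is an essential gain.

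\begin{lemma}\label{lem:defect}
For every bounded $G$ we have on $\Delta$
\[
|U\G G - LUG| \leq Cw\sum_l U\Big[\min\big\{\omega_l,\sqrt{\omega_l}\,(1+\chi)\big\}\,|\nabla_lG|\Big] + Ce^{-\kappa/10}\|G\|_\infty\,.
\]
\end{lemma}

\begin{proof}
On $\Delta$ we can write
\[
L = \frac1K\sum_{i,j}\lambda_i\lambda_j\,\partial_i(\partial_i-\partial_j) + \sum_{i,j,k}a_{ik}\lambda_i\lambda_j\lambda_k(\partial_i-\partial_j)\,.
\]
By~\eqref{eq:Poisson}, $U\sL_0G = \sum_{i,j}y_iy_jU[\nabla_i\nabla_{ij}G] = \sum_{i,j}y_jU[z_i\nabla_{ij}G]$, and
\[
LUG = \frac1KU\sL_0G + \frac1{\kappa^2}\sum_{i,j,k}a_{ik}y_iy_jy_k\,U[\nabla_{ij}G]\,.
\]
Moreover $U\sZ G' = p\,U[(|m|-\kappa)G']$ for every $G'$ of polynomial growth. Applying~\eqref{eq:Poisson} to $\sV$ as well, we obtain the exact identity
\begin{equation}\label{eq:exact}
\begin{split}
U\widetilde\G G - LUG &= \sum_{i,j}y_j\,U[\vartheta_{ij}\nabla_{ij}G]\\
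&\quad - p\sum_lU\Big[\Big(\frac{(|m|-\kappa)m_l}{2K}+\frac{6\bar a(|m|+1-\kappa)y_l}{\kappa}\Big)\nabla_lG\Big],
\end{split}
\end{equation}
where
\begin{align*}
\vartheta_{ij} &= -\frac wKz_i + \frac{a_{ij}(y_i+pz_i)}{(N-1)\kappa}\\
&\quad + \frac1{\kappa^2}\sum_ka_{ik}\Big(\frac{N}{N-1}\big[(y_i+pz_i)(y_k+pz_k)-p^2\delta_{ik}m_i\big]-y_iy_k\Big).
\end{align*}
On $I$ we have $|z| \leq \sum_l\omega_l \leq 3\kappa$. Since $1/N = p/\kappa$ and $p = Bw$, we get there
\[
|\vartheta_{ij}| \leq \frac{Cw}{\kappa}\Big(|z_i|+\omega_i\frac{1+|z|}{\kappa}\Big).
\]
Expanding $\nabla_{ij} = \nabla_i-\nabla_j$, we see that the total coefficient of $\nabla_lG$ in~\eqref{eq:exact} is bounded on $I$ by
\[
Cw\Big(|z_l|+\omega_l\frac{1+|z|}{\kappa}\Big).
\]
Now $|z_l| \leq \min\{\omega_l,\sqrt{\omega_l}\,\chi\}$ and $|z| \leq \min\{3\kappa,\sqrt{3\kappa}\,\chi\}$, which gives the first term in the statement. The contribution of $I^c$, and the difference between $\G$ and $\widetilde\G$, are bounded by~\eqref{eq:tail}.
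\end{proof}

\section{Comparison of the Eulerian specifications}\label{sec:comparison}

In this section we compare the Laplace transforms in time of the laws of $X$ and $Y$. The only information that we use about the dynamics is the following condition, where $J,T \geq 1$.
\begin{itemize}[leftmargin=4em]
\item[$(\mathrm H_{J,T})$] There are $J$ closed Hellinger balls of radius $K^{-1/2}$ such that, from every point of $\Delta$, the diffusion $X$ hits their union by time $T$ with probability at least $1/2$.
\end{itemize}

\begin{proposition}\label{prop:resolvent}
There is $\eta_0 = \eta_0(A) > 0$ with the following property. Assume $(\mathrm H_{J,T})$ and $\eta := wKJ\sqrt T \leq \eta_0$. Then, for every $H \colon \N^M \to [0,1]$ and every $\gamma \in (0,1]$,
\[
\big|\Res^N_\gamma\Theta H - \Res_\gamma UH\big| \leq C\eta\,\Res_\gamma UH + C\gamma^{-2}e^{-\kappa/10} \qquad \text{on } \Delta_N\,.
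\]
\end{proposition}

The proof requires some notation and four lemmas. We fix $H$ and $\gamma$, and we let $F$ be the bounded solution of
\[
(\gamma-\G)F = H\,, \qquad \text{so that } 0 \leq F \leq 1/\gamma\,.
\]
We set $\sigma = \gamma^{-1}e^{-\kappa/10}$.

\subsubsection*{The weight}
Cover the balls in $(\mathrm H_{J,T})$ by at most $CJ$ Hellinger balls $B_j$ of radius $1/(4\sqrt\kappa)$. Let $s_j$ be a median of $F$ under the Poisson law associated with the centre of $B_j$. Then
\begin{equation}\label{eq:median}
U\one_{\{F\leq s_j\}} \geq \tfrac14 \quad \text{and} \quad U\one_{\{F\geq s_j\}} \geq \tfrac14 \qquad \text{on } B_j\,.
\end{equation}
Let $\cC$ be the set consisting of $0$ and of the $s_j$. For $s,t \in \R$ define
\[
\varrho(s) = \sigma+\dist(s,\cC)\,, \qquad q(s,t) = \frac{(t-s)^2}{\varrho(s)+\varrho(t)+|t-s|}\,.
\]
The function $\varrho$ is $1$-Lipschitz. Distinguishing whether $|t-s| \leq \varrho(s)$ or not, we get
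\begin{equation}\label{eq:q1}
|t-s| \leq 2\sqrt{q(s,t)\varrho(s)}+4q(s,t)\,.
\end{equation}
For every positive $1$-Lipschitz function $u$ we also have
\begin{equation}\label{eq:q2}
\big(\sqrt{u(t)}-\sqrt{u(s)}\big)^2 \leq \frac{(t-s)^2}{\max\{|t-s|,\,u(s)+u(t)\}}\,.
\end{equation}

\subsubsection*{The energies}
Let $\G(m,m')$ be the jump rates of the marked chain. On $\N^M$ we define
\[
q_l = q(F,\sS_lF)\,, \qquad \cE(m) = \sum_{m'\neq m}\G(m,m')\,q\big(F(m),F(m')\big)\,,
\]
and on $\Delta$ we define the bounded functions
\begin{align*}
v &= U\varrho(F)\,, & \cQ &= \sum_lU[\omega_lq_l]\,,\\
\cS &= U[\cE+\gamma F+H]+\sigma\,, & \cD &= w\big(\cQ+\sqrt{\cQ v}\big)+\sigma\,.
\end{align*}
Note that $U[\omega_lq_l] = U[m_lq_l+\sD_lq_l]$, and that these two terms correspond to the jumps from $m$ to $m+e_l$ and to $m-e_l$. Since $q_l \leq 1/\gamma$, Lemma~\ref{lem:marked} and~\eqref{eq:tail} give
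\begin{equation}\label{eq:QS}
\cQ \leq C\cS\,.
\end{equation}

\begin{lemma}\label{lem:residual}
For every Lipschitz function $\phi \colon \R \to \R$,
\[
|U\G\phi(F)-LU\phi(F)| \leq C\,\mathrm{Lip}(\phi)\,\cD\,.
\]
\end{lemma}

\begin{proof}
Write $\rho = \varrho(F)$. We first prove the Hardy-type inequality
\begin{equation}\label{eq:Hardy}
U[\chi^2\rho] \leq C(v+\cQ)\,.
\end{equation}
Fix $l$ with $y_l > 0$, and put $u = z_l/\omega_l \in [-1,1]$ and $d = \nabla_l\sqrt\rho$. By~\eqref{eq:Poisson},
\[
U[\omega_lu^2\rho] = U[z_lu\rho] = y_lU[\nabla_lu\,\sS_l\rho]+y_lU[u\nabla_l\rho]\,.
\]
Since $\nabla_lu \leq 2/(\omega_l+1)$, the first term is at most $U[2m_l\rho/\omega_l] \leq 2v$. Since $|\nabla_l\rho| \leq 2\sqrt\rho\,|d|+d^2$, the second is at most $\frac12U[\omega_lu^2\rho]+3y_lU[d^2]$. By~\eqref{eq:q2}, $d^2 \leq 2q_l$. Summing over $l$ gives~\eqref{eq:Hardy}.

We may assume that $\phi(0) = 0$ and $\mathrm{Lip}(\phi) = 1$, so that $\|\phi(F)\|_\infty \leq 1/\gamma$. By Lemma~\ref{lem:defect} and~\eqref{eq:q1}, the quantity to be estimated is at most
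\[
Cw\sum_lU\big[\sqrt{\omega_lq_l}\,(1+\chi)\sqrt\rho+\omega_lq_l\big]+C\sigma\,.
\]
We conclude by the Cauchy--Schwarz inequality and~\eqref{eq:Hardy}.
\end{proof}

Taking $\phi(s) = s$ and applying $\Res_\gamma$, we obtain in particular
\begin{equation}\label{eq:first}
|UF-\Res_\gamma UH| \leq C\,\Res_\gamma\cD\,.
\end{equation}
The next lemma bounds the time integral of the energy, with a constant that does not depend on the time scale $1/\gamma$.

\begin{lemma}\label{lem:energy}
We have $\Res_\gamma\cS \leq CJK\,(\Res_\gamma UH+\Res_\gamma\cD)$.
\end{lemma}

\begin{proof}
Consider the concave function
\[
\Phi(s) = \int_0^{1/\gamma}\frac{\min\{s,x\}}{\varrho(x)}\,\d x\,.
\]
On $[0,1/\gamma]$ it satisfies $\Phi'' = -1/\varrho$ and
\[
0 \leq \Phi' \leq 2\,\#\cC\,\log\Big(1+\frac1{\gamma\sigma}\Big) \leq CJK\,.
\]
Since $\varrho$ is $1$-Lipschitz, Taylor's formula gives $\Phi(t) \leq \Phi(s)+\Phi'(s)(t-s)-\frac12q(s,t)$ on this interval. Since $0 \in \cC$,
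\[
\Phi(s)-s\Phi'(s) = \int_0^s\frac{x}{\varrho(x)}\,\d x \geq \int_0^s\frac{x}{\sigma+x}\,\d x \geq \frac{s-\sigma}{2}\,.
\]
Using $\G F = \gamma F-H$, we deduce that
\[
(\gamma-\G)\Phi(F) \geq \gamma\big(\Phi(F)-F\Phi'(F)\big)+\Phi'(F)H+\tfrac12\cE \geq \tfrac12(\cE+\gamma F-\sigma)\,.
\]
We apply $\Res_\gamma U$ and Lemma~\ref{lem:residual}, and obtain
\[
\tfrac12\Res_\gamma U[\cE+\gamma F-\sigma] \leq U\Phi(F)+CJK\,\Res_\gamma\cD \leq CJK\,(UF+\Res_\gamma\cD)\,.
\]
The claim follows from~\eqref{eq:first} and $\sigma \leq \cD$.
\end{proof}

It remains to bound $v$ in terms of the energy. We begin with a local estimate.

\begin{lemma}\label{lem:local}
Let $\lambda \in \Delta$ and $s_* \in \R$ be such that $U\one_{\{F\leq s_*\}}(\lambda)$ and $U\one_{\{F\geq s_*\}}(\lambda)$ are at least $1/2$. Then, at $\lambda$,
\[
U|F-s_*| \leq C\big(\cQ+\sqrt{\varrho(s_*)\cQ}\big)\,.
\]
\end{lemma}

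\begin{proof}
Let $u(s) = \varrho(s_*)+(s-s_*)_+$ and $G = \sqrt{u(F)}-\sqrt{\varrho(s_*)}$. If $\max\{s,t\} > s_*$, then $\varrho(s)+\varrho(t) \leq u(s)+u(t)+|t-s|$. Otherwise $u(s) = u(t)$. Hence $(\nabla_lG)^2 \leq 3q_l$ by~\eqref{eq:q2}. The function $G$ vanishes with probability at least $1/2$, so $(UG)^2 \leq \frac12U[G^2]$. Then~\eqref{eq:Poincare} gives $U[G^2] \leq 6\cQ$. Since $(F-s_*)_+ = G^2+2\sqrt{\varrho(s_*)}\,G$, this bounds the positive part. The negative part is treated in the same way.
\end{proof}

The following lemma is the only place where $(\mathrm H_{J,T})$ is used. If the typical value of $F$ is far from $\cC$, it has to move before the diffusion reaches one of the balls, and this costs energy.

\begin{lemma}\label{lem:global}
We have $\Res_\gamma v \leq CT\,\Res_\gamma(\cS+\cD)$.
\end{lemma}

\begin{proof}
If $\gamma T > 1$, then $v \leq \sigma+UF \leq T\cS$ and there is nothing to prove. Assume $\gamma T \leq 1$. We claim that, for every $\lambda \in \Delta$,
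\begin{equation}\label{eq:pointwise}
v(\lambda) \leq C\cS(\lambda)+C\mathcal I(\lambda)\,, \qquad \mathcal I(\lambda) := \E_\lambda\int_0^T(\cS+\cD)(X_t)\,\d t\,.
\end{equation}
This suffices, because $\Res_\gamma\mathcal I \leq Te^{\gamma T}\Res_\gamma(\cS+\cD)$ by the Markov property.

Fix $\lambda$, let $s_*$ be a median of $F$ under the Poisson law associated with $\lambda$, and put $\delta = \dist(s_*,\cC)$. By Lemma~\ref{lem:local},
\[
v(\lambda) \leq \varrho(s_*)+U|F-s_*|(\lambda) \leq C\big(\delta+\sigma+\cQ(\lambda)\big)\,.
\]
Let $C_1 \geq 1$ be a large constant. If $\delta \leq C_1(\sigma+\cQ(\lambda))$, then~\eqref{eq:pointwise} follows from~\eqref{eq:QS}. We therefore assume the opposite inequality and show that $\delta \leq C\mathcal I(\lambda)$. Define
\[
\phi(s) = \delta\Big(1-\frac{(s-s_*)^2}{\delta^2}\Big)_+^2\,, \qquad g = U\phi(F)\,.
\]
Then $0 \leq \phi \leq \delta$, $|\phi'| \leq 2$, and $\phi'$ is $(8/\delta)$-Lipschitz.

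For $C_1$ large, Lemma~\ref{lem:local} gives $g(\lambda) \geq \delta-2U|F-s_*|(\lambda) \geq 7\delta/8$. On the other hand, $\phi$ vanishes on one of the two closed half-lines with endpoint $s_j$. Thus $g \leq 3\delta/4$ on every $B_j$, by~\eqref{eq:median}. Condition $(\mathrm H_{J,T})$ yields
\begin{equation}\label{eq:must_move}
\E_\lambda\sup_{t\leq T}|g(X_t)-g(\lambda)| \geq \delta/16\,.
\end{equation}

We now bound the same quantity from above. For all $s,t$,
\begin{equation}\label{eq:bump}
|\phi(t)-\phi(s)-\phi'(s)(t-s)| \leq Cq(s,t)\,, \qquad (\phi(t)-\phi(s))^2 \leq C\delta\,q(s,t)\,.
\end{equation}
Indeed, both left-hand sides vanish unless $s$ or $t$ lies within $\delta$ of $s_*$. In that case $\varrho(s)+\varrho(t) \leq 6\delta+|t-s|$, because $\sigma \leq \delta$. Hence $q(s,t) \geq \frac18\min\{(t-s)^2/\delta,|t-s|\}$, and~\eqref{eq:bump} follows.

By the first inequality in~\eqref{eq:bump}, $|\G\phi(F)| \leq 2(\gamma F+H)+C\cE$. Lemma~\ref{lem:residual} then gives $|Lg| \leq C(\cS+\cD)$ on $\Delta$. By the second inequality, \eqref{eq:Poisson}, and~\eqref{eq:QS},
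\[
\Gamma(g) \leq B\sum_ly_l\big(U\nabla_l\phi(F)\big)^2 \leq C\delta\,\cQ \leq C\delta\,\cS \qquad \text{on } \Delta\,.
\]
By It\^o's formula and Doob's inequality, the left-hand side of~\eqref{eq:must_move} is at most $C\mathcal I(\lambda)+C\sqrt{\delta\,\mathcal I(\lambda)}$. Therefore $\delta \leq C\mathcal I(\lambda)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:resolvent}]
We use in turn the Cauchy--Schwarz inequality with~\eqref{eq:QS}, Lemma~\ref{lem:global}, and Lemma~\ref{lem:energy}:
\begin{align*}
\Res_\gamma\cD &\leq Cw\big(\Res_\gamma\cS+\sqrt{\Res_\gamma\cS\,\Res_\gamma v}\big)+\sigma/\gamma\\
&\leq Cw\sqrt T\,\Res_\gamma(\cS+\cD)+\sigma/\gamma \leq C\eta\,(\Res_\gamma UH+\Res_\gamma\cD)+\sigma/\gamma\,.
\end{align*}
For $\eta_0$ small, the term $C\eta\,\Res_\gamma\cD$ is absorbed by the left-hand side. By~\eqref{eq:first},
\begin{equation}\label{eq:Kimura_side}
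|UF-\Res_\gamma UH| \leq C\eta\,\Res_\gamma UH+C\sigma/\gamma\,.
\end{equation}
On the discrete side, \eqref{eq:intertwining} gives
\begin{equation}\label{eq:Moran_side}
|\Theta F-\Res^N_\gamma\Theta H| \leq C\sigma/\gamma\,.
\end{equation}

It remains to compare $\Theta F$ and $UF$ at $\lambda = n/N$. We omit the indices with $n_i = 0$. The density of the binomial law with respect to the Poisson law is
\[
(1-p)^{N-|m|}e^{\kappa}\prod_i\prod_{k=0}^{m_i-1}\Big(1-\frac k{n_i}\Big)_+\,.
\]
On $I$, the factor in front of the product is $e^{O(p\kappa)}$, and $p\kappa = B^2wK \leq B^2\eta$. The product lies between $1-\sum_im_i(m_i-1)/n_i$ and $1$. By~\eqref{eq:Poisson}, $U[m_i(m_i-1)F]/n_i = p\,U[m_i\sS_iF]$. On $I$, Lemma~\ref{lem:marked} and the equation for $F$ give
\[
\sum_im_i\sS_iF(m) \leq \sum_{m'\neq m}\G(m,m')F(m') \leq (\gamma+C\kappa)F(m)\,.
\]
Treating $I^c$ with~\eqref{eq:tail}, we conclude that $|\Theta F-UF| \leq C\eta\,UF+C\sigma$. Together with~\eqref{eq:Kimura_side} and~\eqref{eq:Moran_side}, this proves the proposition.
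\end{proof}

\section{Large population limit up to fixation}\label{sec:limit}

Covering the whole simplex, we see that $(\mathrm H_{J,T})$ always holds with $J \leq CK^{(M-1)/2}$ and $T = 1$. We first show that a bounded number of balls is enough for regular games, and then we prove the main theorem.

\begin{definition}\label{def:regular}
The game $A$ is \emph{regular} if, for every $\Sigma$ with at least two elements, the chain recurrent set of the replicator flow on $\Delta_\Sigma$ is a finite disjoint union of compact invariant sets $\cK$, each of one of the following types.
\begin{enumerate}[label=(\alph*)]
\item $\cK$ is an equilibrium or a periodic orbit in the relative interior of $\Delta_\Sigma$, and it is hyperbolic for the flow on $\Delta_\Sigma$.
\item There is $c \in \R^\Sigma$ such that $\int\sum_{i\in\Sigma}c_ir_i\,\d\mu > 0$ for every invariant probability measure $\mu$ on $\cK$.
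\end{enumerate}
\end{definition}

Condition (b) says that $\sum_ic_i\log\lambda_i$ is an average Lyapunov function near $\cK$, in the sense of~\cite[Chapter~12]{HofSig98}. The $c_i$ may have either sign, so both attracting and repelling boundary cycles are allowed.

\begin{proposition}\label{prop:hitting}
If $A$ is regular, then $(\mathrm H_{J,T})$ holds with $J \leq C$ and $T = C\log K$.
\end{proposition}

\begin{proof}
Fix $\Sigma$ with at least two elements. In Steps 1--3 we work on $\Delta_\Sigma$, and all neighbourhoods are independent of $K$.

\emph{Step 1: Local Lyapunov functions.} We claim that there is a constant $R \geq 1$ such that each $\cK$ has a neighbourhood carrying a smooth function $W_\cK$ with $|W_\cK| \leq C\log K$, $|\D W_\cK| \leq CK$, and
\begin{equation}\label{eq:local_Lyapunov}
LW_\cK \leq -1+C\sum_{i\in\Sigma}\one_{\{K\lambda_i\leq R\}} \qquad \text{outside } \mathcal O_\Sigma\,.
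\end{equation}
Here $\mathcal O_\Sigma$ is the set of points of $\Delta_\Sigma$ within Euclidean distance $RK^{-1/2}$ of a set of type (a).

Let $\cK$ be of type (a) and $d = \dist(\cdot,\cK)$. Nearby points can be written smoothly as $o+\xi_s+\xi_u$, with $o \in \cK$ and $\xi_s$, $\xi_u$ in the stable and unstable spaces at $o$. Put
\[
Q = \int_0^\infty|\D\Psi_t(o)\xi_s|^2\,\d t-\int_{-\infty}^0|\D\Psi_t(o)\xi_u|^2\,\d t\,.
\]
Then $|Q| \leq Cd^2$, $|\D Q| \leq Cd$, and $b\cdot\D Q = -|\xi_s|^2-|\xi_u|^2+O(d^3)$. After multiplying $Q$ by a constant, $b\cdot\D Q \leq -d^2$ near $\cK$. For $\theta \in (0,1)$ we obtain
\[
L\,\mathrm{arsinh}(\theta KQ) \leq \theta\,\frac{-Kd^2+C+C\theta Kd^2}{\sqrt{1+\theta^2K^2Q^2}}\,.
\]
Fix $\theta$ small and then $R$ large. On $\{Kd^2 \geq R^2\}$ the right-hand side is below a negative constant, since $|Q| \leq Cd^2$. We take for $W_\cK$ a multiple of $\mathrm{arsinh}(\theta KQ)$.

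Let $\cK$ be of type (b) and $h = \sum_{i\in\Sigma}c_ir_i$. Limits of time averages along orbits are invariant measures. Hence there is $t_0$ such that $\bar h = t_0^{-1}\int_0^{t_0}h\circ\Psi_t\,\d t$ is positive on $\cK$. Rescaling $c$, we may assume that $\bar h \geq 2$ near $\cK$. The smooth function $h_0 = -\int_0^{t_0}(1-t/t_0)\,h\circ\Psi_t\,\d t$ satisfies $b\cdot\D h_0 = h-\bar h$. Moreover
\[
L\log(\lambda_i+1/K) = r_i+O\big((1+K\lambda_i)^{-1}\big)\,.
\]
Thus $W_\cK = h_0-\sum_{i\in\Sigma}c_i\log(\lambda_i+1/K)$ satisfies~\eqref{eq:local_Lyapunov} for $R$ large.

\emph{Step 2: A global Lyapunov function for the flow.} Choose smooth cut-off functions $0 \leq \zeta_\cK \leq 1$ with disjoint supports in the above neighbourhoods, each equal to $1$ on an open set containing $\cK$. Let $\mathcal N$ be the union of these open sets. We claim that there is a smooth $V$ with $b\cdot\D V \leq 0$ on $\Delta_\Sigma$ and $b\cdot\D V \leq -1$ outside $\mathcal N$.

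By Conley's theorem~\cite[Chapter~II]{Con78}, a point that is not chain recurrent lies outside some attractor and outside its dual repeller. Let $0 \leq \zeta \leq 1$ be smooth, equal to $0$ near the attractor and to $1$ near the repeller. The derivative of $\int_{-t_1}^{t_1}\zeta\circ\Psi_t\,\d t$ along the flow is $\zeta\circ\Psi_{t_1}-\zeta\circ\Psi_{-t_1}$. For $t_1$ large, $\Psi_{2t_1}$ maps $\{\zeta<1\}$ into $\{\zeta=0\}$. The derivative is then nonpositive everywhere, and for $t_1$ large it equals $-1$ near the given point. By compactness, a finite sum of such functions is the required $V$.

\emph{Step 3: Leaving a face.} Let $W = \sum_\cK\zeta_\cK W_\cK+C_2(\log K)V$. The terms of $LW$ containing derivatives of the $\zeta_\cK$ vanish on $\mathcal N$ and are bounded by $C\log K$. For $C_2$ and $K$ large we obtain
\[
LW \leq -\tfrac12+C\sum_{i\in\Sigma}\one_{\{K\lambda_i\leq R\}} \qquad \text{on } \Delta_\Sigma\setminus\mathcal O_\Sigma\,.
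\]
Since $|W| \leq C\log K$, Dynkin's formula and Lemma~\ref{lem:rough}(i) show that $X$ enters $\mathcal O_\Sigma$ or loses a strategy in expected time at most $C\log K$.

\emph{Step 4: Conclusion.} At most $M-1$ strategies can be lost. Hence, with probability at least $3/4$, the diffusion reaches a vertex or one of the sets $\mathcal O_\Sigma$ by time $C\log K$.

Choose a point $o_\cK$ on each set of type (a). Suppose that $X_0 \in \Delta_\Sigma$ is within $RK^{-1/2}$ of $o \in \cK$, and let $t$ be the first time at which $\Psi_t(o) = o_\cK$. This time is bounded, so Gronwall's lemma gives $\E|X_t-o_\cK|^2 \leq C/K$. Since $X_t \in \Delta_\Sigma$ and $o_\cK$ lies in the relative interior of $\Delta_\Sigma$, we have $d_H(X_t,o_\cK) \leq CK^{-1/2}$ with probability at least $3/4$. These neighbourhoods of the points $o_\cK$, together with the vertices, are covered by a bounded number of balls of radius $K^{-1/2}$. As $(3/4)^2 > 1/2$, the proof is complete.
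\end{proof}

We can now state the main result. Start the Moran process and the diffusion from the same $\lambda \in \Delta_N$. Let $\cT^N(\lambda)$ be $w/N$ times the expected number of Moran steps until fixation, and let $\cT(\lambda)$ be the mean fixation time of $X$. Let $\Lambda^N_t$ be the law of the proportions after $\lfloor tN/w\rfloor$ steps, and let $\Lambda_t$ be the law of $X_t$. Their averages on the time scale $1/\gamma$ are
\[
\widehat\Lambda^N_\gamma = \gamma\int_0^\infty e^{-\gamma t}\Lambda^N_t\,\d t\,, \qquad \widehat\Lambda_\gamma = \gamma\int_0^\infty e^{-\gamma t}\Lambda_t\,\d t\,.
\]

\begin{theorem}\label{thm:main}
Let $A$ have nonnegative entries, let $N \geq 3$, and let $K = Nw \geq \log N$. Let $\e = wK^{(M+1)/2}$ or, if $A$ is regular, $\e = Nw^2\sqrt{\log K}$. There are $C,\e_0 > 0$, depending only on $A$, such that if $\e \leq \e_0$, then for every $\lambda \in \Delta_N$:
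\begin{enumerate}[label=(\roman*)]
\item $|\varphi^N_i(\lambda)-\varphi_i(\lambda)| \leq C\e\,\varphi_i(\lambda)$ for $i = 1,\dots,M$;
\item $|\cT^N(\lambda)-\cT(\lambda)| \leq C(\e\,\cT(\lambda)+1)$;
\item $\W_1(\widehat\Lambda^N_\gamma,\widehat\Lambda_\gamma) \leq C(\e+K^{-1/2})$ for every $\gamma \in (0,1]$.
\end{enumerate}
\end{theorem}

If $\lambda$ stays away from the vertices, then $\cT(\lambda) \to \infty$ as $K \to \infty$, because $X$ follows the replicator flow on bounded time intervals. In this case (ii) gives $\cT^N/\cT \to 1$ as $\e \to 0$.

\begin{proof}
For $\e_0$ small the standing assumptions hold. By Proposition~\ref{prop:hitting}, or by covering $\Delta$, we can apply Proposition~\ref{prop:resolvent} with $\eta \leq C\e$. Let $\gamma_0 = e^{-4c_0K}$. By~\eqref{eq:B} we have $\gamma_0^{-2}e^{-\kappa/10} \leq \gamma_0$, so
\begin{equation}\label{eq:master}
|\Res^N_\gamma\Theta H-\Res_\gamma UH| \leq C\e\,\Res_\gamma UH+C\gamma_0 \qquad \text{for } \gamma \in [\gamma_0,1]\,.
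\end{equation}
By Lemma~\ref{lem:rough}(ii), an independent exponential time with rate $\gamma \leq \gamma_0$ precedes $\tf$ with probability at most $e^{-3c_0K}$, for both $X$ and $Y$. Note also that $\e \geq 1/N \geq e^{-K}$.

(i) If $\lambda_i = 0$, both probabilities vanish. Otherwise take $H = \one_{\{m_i\geq1\}}$. At the vertex $e_j$, both $UH$ and $\Theta H$ are within $e^{-\kappa}$ of $\delta_{ij}$. Hence $\gamma_0\Res_{\gamma_0}UH$ and $\gamma_0\Res^N_{\gamma_0}\Theta H$ are within $2e^{-3c_0K}$ of $\varphi_i$ and $\varphi^N_i$. By~\eqref{eq:master},
\[
|\varphi^N_i-\varphi_i| \leq C\e\,\varphi_i+Ce^{-3c_0K}\,.
\]
The last term is at most $C\e\varphi_i$ by Lemma~\ref{lem:rough}(iii).

(ii) Let $H$ be the indicator function of the set of $m$ with at least two nonzero entries. Then $UH$ and $\Theta H$ vanish at the vertices, and both are at least $1-\sum_je^{-\kappa(1-\lambda_j)}$. Therefore
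\[
0 \leq \cT-\Res_{\gamma_0}UH \leq \frac{\gamma_0}{2}\E[\tf^2]+\sum_j\E\int_0^{\tf}e^{-BK(1-X_{t,j})}\,\d t\,.
\]
By Lemma~\ref{lem:rough}, the first term on the right is at most $1$. Splitting according to the value of $\lceil K(1-X_{t,j})\rceil$, we bound each of the others by
\[
\sum_{R=1}^{\lfloor K/2\rfloor}e^{-B(R-1)+c_0R}+e^{-B(K/2-1)+c_0K} \leq C\,.
\]
The same estimate holds for $Y$. By~\eqref{eq:master}, the mean fixation time of $Y$ is within $C(\e\cT+1)$ of $\cT$. Finally, $\cT^N = \E\int_0^{\tf}\overline f(Y_t)\,\d t$ and $\overline f = 1+O(w)$.

(iii) The measure $\widehat\Lambda^N_\gamma$ is the law of the Moran process when it is stopped before each step with probability $1-e^{-\gamma w/N}$. The law of $Y$ at an exponential time with rate $\gamma$ is obtained in the same way, with stopping probability $\gamma/(\gamma+N\overline f/w)$. The ratio of these probabilities is $1+O(w)$. Couple the two decisions maximally at each step. At the first step at which one process stops, the other stops too with conditional probability $1-O(w)$. So the two laws are within $Cw$ in total variation, and it is enough to treat $Y$.

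For $\gamma < \gamma_0$, the laws of $Y$ and $X$ at the exponential time are within $e^{-3c_0K}$ in total variation of $\sum_i\varphi^N_i\delta_{e_i}$ and $\sum_i\varphi_i\delta_{e_i}$. The claim then follows from (i).

For $\gamma \geq \gamma_0$, let $\psi$ be $1$-Lipschitz on $\Delta$. Adding a constant, we may assume that $0 \leq \psi \leq 2$. Take $H(m) = \frac12\psi(m/|m|)$ and $H(0) = 0$. Given $|m| = k \geq 1$, the vector $m$ is multinomial under $U$ and hypergeometric under $\Theta$. In both cases the mean square Euclidean distance of $m/k$ from $\lambda$ is at most $1/k$. By~\eqref{eq:tail}, $2UH$ and $2\Theta H$ are uniformly within $CK^{-1/2}$ of $\psi$. We conclude by multiplying~\eqref{eq:master} by $\gamma$.
\end{proof}

In the scaling of~\cite{MorOrl25} with $\alpha+\beta < 1$, a unit time interval corresponds to the diverging time $T_k = w_k/(N_k\tau_k)$ in our units. The next statement applies to this and to any other diverging time scale.

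\begin{corollary}\label{cor:scaling}
Let $\tau_k \to 0$, $N_k \sim \tau_k^{-\alpha}$, and $w_k \sim \tau_k^\beta$. Assume that $0 < \beta < \alpha < 2\beta$ and $A$ is regular, or that $0 < \beta < \alpha < \frac{M+3}{M+1}\beta$. Let $\Lambda^{k}_t$ be the law of the Kimura diffusion with $K = N_kw_k$, started from the same initial law as the Moran process. Then, for every sequence $T_k \to \infty$ and every $\phi \in C_c([0,\infty)\times\Delta)$,
\[
\int_0^\infty\!\!\int_\Delta\phi(t,\lambda)\,\d\big(\Lambda^{N_k}_{tT_k}-\Lambda^{k}_{tT_k}\big)(\lambda)\,\d t \to 0 \qquad \text{as } k \to \infty\,.
\]
\end{corollary}

\begin{proof}
The assumptions give $\e \to 0$, and $K \geq \log N_k$ for large $k$. For $\phi = e^{-jt}\psi(\lambda)$, with $j \geq 1$ an integer and $\psi$ Lipschitz, the claim follows from Theorem~\ref{thm:main}(iii) with $\gamma = j/T_k$, integrated over the initial law. For general $\phi$, the function $e^t\phi$ is a uniform limit of linear combinations of such functions, by the Stone--Weierstrass theorem.
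\end{proof}

We finally show that $Nw^2 \to 0$ cannot be dispensed with, even for probabilities of order one. The computation is of the classical birth--death type, as in~\cite{MobAss10,ChaSou16}.

\begin{proposition}\label{prop:sharp}
Let $A = \left(\begin{smallmatrix}0&2\\1&1\end{smallmatrix}\right)$, which is regular, and let $\lambda = (\frac12,\frac12)$ with $N$ even. Assume that $w \to 0$, $Nw \to \infty$, and $Nw^2 \to \ell \in (0,\infty]$. Then $\varphi_1(\lambda) = \frac12$, whereas $\varphi^N_1(\lambda) \to 1/(1+e^{\ell/6})$.
\end{proposition}

\begin{proof}
We have $b_1 = \lambda_1\lambda_2(\lambda_2-\lambda_1)$. The three equilibria are hyperbolic, so the game is regular, and $\varphi_1(\lambda) = 1/2$ by symmetry.

When $n_1 = j$, the fitnesses are $f_2 = 1$ and $f_1 = 1+w\xi_j$, where $\xi_j = \frac{N+1-2j}{N-1} = -\xi_{N+1-j}$. With $P_k = \prod_{j=1}^k(1+w\xi_j)^{-1}$, the formula for birth--death chains reads
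\[
\varphi^N_1(\lambda) = \sum_{k=0}^{N/2-1}P_k\Big/\sum_{k=0}^{N-1}P_k\,.
\]
For $k \leq N/2$, both $P_k$ and $P_{N-k}/P_N = \prod_{j=1}^k(1-w\xi_j)$ are at most $e^{-wk/4}$. Both equal $e^{-wk}(1+o(1))$ for bounded $wk$, because $Nw \to \infty$. By dominated convergence,
\[
w\sum_{k=0}^{N/2-1}P_k \to 1\,, \qquad \frac w{P_N}\sum_{k=N/2}^{N-1}P_k \to 1\,.
\]
It remains to observe that $\log P_N = -\sum_{j=1}^{N/2}\log(1-w^2\xi_j^2) = (1+o(1))Nw^2/6$.
\end{proof}

\section{Replicator dynamics of regular games}

We close with some classes of games to which the sharp form of Theorem~\ref{thm:main} applies. Symmetric matrices describe viability selection at one locus with $M$ alleles. A game is \emph{strictly stable} if $\xi\cdot A\xi < 0$ for all $\xi \neq 0$ with $\sum_i\xi_i = 0$. This class contains every game with an interior evolutionarily stable state.

\begin{proposition}\label{prop:examples}
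Each of the following sets of nonnegative matrices contains a relatively open and dense subset of regular games:
\begin{enumerate}[label=(\roman*)]
\item the symmetric matrices, for any $M$;
\item the strictly stable games, for any $M$;
\item all matrices, for $M \leq 3$.
\end{enumerate}
In cases (i) and (ii), the game is regular whenever all equilibria of the replicator dynamics are hyperbolic.
\end{proposition}

\begin{proof}
A hyperbolic equilibrium $\lambda \in \Delta_\Sigma$ is always of type (a) or (b). Indeed, if $\lambda_i = 0$ for some $i \in \Sigma$, then $r_i(\lambda)$ is an eigenvalue of the linearization, hence nonzero, and we can take $c = \pm e_i$.

In cases (i) and (ii), the eigenvalues along the support of an equilibrium are real, or have negative real part, respectively. So all equilibria are hyperbolic as soon as finitely many polynomials in the entries of $A$ do not vanish. These are the determinants of the linear systems defining the equilibria on the faces, and the numerators of the transversal eigenvalues $r_i$. They are nonzero for $a_{ij} = 1-\delta_{ij}$, which belongs to both classes. Hence hyperbolicity holds on an open and dense subset, and we assume it.

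(i) The function $\lambda\cdot A\lambda$ increases strictly along nonconstant orbits, and there are finitely many equilibria. The chain recurrent set of each face is therefore its set of equilibria~\cite[Proposition~6.4]{Ben99}.

(ii) Let $\lambda^*$ be a Nash equilibrium of the game restricted to $\Sigma$. For $\lambda \in \Delta_\Sigma\setminus\{\lambda^*\}$,
\[
\lambda^*\cdot r(\lambda) = (\lambda^*-\lambda)\cdot A\lambda^*-(\lambda-\lambda^*)\cdot A(\lambda-\lambda^*) > 0\,.
\]
Thus $\sum_i\lambda^*_i\log\lambda_i$ is a strict Lyapunov function near $\lambda^*$. So $\lambda^*$ is asymptotically stable, and hence isolated in the chain recurrent set. The rest of that set is compact, invariant, and of type (b) with $c = \lambda^*$.

(iii) On an edge, a generic flow has finitely many equilibria, all hyperbolic, and no other chain recurrent points. For $M = 3$ we use the classification of planar replicator flows~\cite{Zee80,Hof81,Bom83}. For an open and dense set of matrices, all equilibria are hyperbolic, there are no periodic orbits, and the only possible cycle of connecting orbits is the boundary of the triangle.

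If there is no cycle, the Poincar\'e--Bendixson theorem shows that the equilibria form a Morse decomposition. They are then the only chain recurrent points.

If the boundary is a cycle, the game is of rock--paper--scissors type. Generically the matrix $(r_i(e_j))_{i,j} = (a_{ij}-a_{jj})_{i,j}$ is invertible. The interior equilibrium then attracts the whole interior, in forward or in backward time~\cite[Theorem~7.7.2]{HofSig98}. The chain recurrent set consists of this equilibrium and of the boundary. Invariant measures on the boundary are concentrated on the vertices, and invertibility gives $c$ with $c\cdot r(e_j) = 1$ for $j = 1,2,3$. So the boundary is of type (b).
\end{proof}

\end{document}
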